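# POSITIVE CURVATURE EVERYWHERE IS NOT ENOUGH: A SHARP LAW FOR OVER-SQUASHING UNDER A CURVATURE BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Discrete curvature is a standard tool for locating over-squashing in graph neural networks. Chen et al. (2026) showed that a positively curved edge can be severely squashed, but their edge is surrounded by edges of very negative curvature. We constrain the whole graph and prove that **severe over-squashing can occur even when every edge is positively curved**. More precisely, take a maximally curved edge whose endpoints have degree $d$, in a graph with Ollivier–Ricci curvature at least $K$. The smallest possible Jacobian of an $L$-layer GCN across this edge is
$$\big(1+O(d^{-1/2})\big)\max\{1,(3+Kd)/2\}^{L-1}$$
times the infimum over all graphs, uniformly for $K\le K_0<1/2$. For four other curvatures, including the recently proposed WAF3, positivity on every edge does not raise the infimum at all. For four further curvatures it raises the infimum by a power of $d$.

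## 1 INTRODUCTION

On a manifold, a lower bound on Ricci curvature gives a lower bound on the heat kernel (Cheeger & Yau, 1981). Curvature-based graph learning relies on a similar expectation. Very negative edges cause over-squashing (Topping et al., 2021; Nguyen et al., 2023), so rewiring methods raise the smallest curvature in the hope of improving the flow of information.

Chen et al. (2026, Theorem 4) proved that a squashed edge need not itself be negative. They join two adjacent nodes $s,t$ to $d-1$ common neighbors and attach $m$ leaves to each of these. As $m\to\infty$, the Jacobian across $(s,t)$ tends to its infimum, while eight curvatures of $(s,t)$ stay positive. However, the Ollivier–Ricci curvature of every other edge at $s$ or $t$ tends to $-2+3/d$. A rewiring method would therefore still be drawn to the right place. This leaves a question open:

> *If the curvature of every edge is bounded below, how severely can an edge be squashed?*

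Our answer has three parts.

❶ **An exact threshold (Section 3).** The conclusion of Chen et al. holds in graphs with Ollivier–Ricci curvature at least $-1/d$ on every edge. For $L\ge3$ this value is optimal. We also find the threshold for endpoints of unequal degrees.

❷ **A sharp law (Section 4).** Our main theorem gives the smallest Jacobian compatible with a curvature bound $K<1/2$, including its leading constant. Positive curvature everywhere gains only the factor $(3/2)^{L-1}$ over the worst case.

❸ **A comparison of curvatures (Section 5).** For every curvature considered by Chen et al., we decide whether positivity on all edges gains nothing, a constant factor, or a power of the degree. Their own proposal, WAF3, gains nothing.

## 2 PRELIMINARY

**Graph convolutional network.** All graphs are finite, simple and connected. We write $\mathcal N(x)$ for the set of neighbors of $x$, $\mathcal B(x)=\mathcal N(x)\cup\{x\}$, $d_x$ for the degree, and $\triangle(x,y)$ for the number of common neighbors. With adjacency matrix $\mathbf A$ and degree matrix $\mathbf D$, a GCN layer is
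$$\mathbf H^{(l+1)}=\mathsf{ReLU}(\widetilde{\mathbf A}\mathbf H^{(l)}\mathbf W^{(l)}),\qquad \widetilde{\mathbf A}=(\mathbf D+\mathbf I)^{-1/2}(\mathbf A+\mathbf I)(\mathbf D+\mathbf I)^{-1/2}.$$
The depth $L\ge2$ is fixed throughout. Following Xu et al. (2018) and Chen et al. (2026), we assume that each computation path is active with the same probability $\rho>0$, and we average the Jacobian over the activations. Then
$$\Big\|\frac{\partial\mathbf h_t^{(L)}}{\partial\mathbf h_s^{(0)}}\Big\|=\rho\,\Big\|\prod_l\mathbf W^{(l)}\Big\|\,(\widetilde{\mathbf A}^L)_{st}.$$
We take the product of the weights to be nonzero. All our results are unconditional statements about $\widetilde{\mathbf A}^L$.

**Discrete curvatures.** Let $\mu_x$ be the uniform measure on $\mathcal N(x)$, and let $\mu_x^\alpha=\alpha\delta_x+(1-\alpha)\mu_x$. For an edge $(x,y)$ put
$$\kappa_\alpha(x,y)=\frac{1-W_1(\mu_x^\alpha,\mu_y^\alpha)}{1-\alpha}\quad(0\le\alpha<1),\qquad \kappa_1=\lim_{\alpha\to1}\kappa_\alpha .$$
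Here $\kappa_0$ is the Ollivier–Ricci curvature (Ollivier, 2009), $\kappa_\alpha$ is its rescaled lazy version, and $\kappa_1$ is the curvature of Lin et al. (2011). Table 1 lists the other curvatures.

*Table 1: Curvatures of an edge $(x,y)$ with endpoint degrees $a\le b$. All except DL follow Chen et al. (2026).*

| Curvature | Definition |
|---|---|
| Augmented Forman-3 (AF3) | $4-a-b+3\triangle$ |
| Augmented Forman-4 (AF4) | $\mathsf{AF3}+2\square$ |
| Weighted AF3 (WAF3) | $F(\mathcal B(x)\cap\mathcal B(y))-F(\mathcal B(x)\setminus\mathcal B(y))-F(\mathcal B(y)\setminus\mathcal B(x))$ |
| Jost–Liu (JL) | $\frac\triangle b-(1-\frac1a-\frac1b-\frac\triangle a)_+-(1-\frac1a-\frac1b-\frac\triangle b)_+$ |
| Balanced Forman without 4-cycles (BF3) | $\frac2a+\frac2b-2+\frac{2\triangle}b+\frac\triangle a$ |
| Balanced Forman (BF) | $\mathsf{BF3}+(\sharp^x+\sharp^y)/(\gamma b)$ |
| Link resistance (LR) | $(2-\Omega_x-\Omega_y)/\omega_{xy}$ |
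| Devriendt–Lambiotte (DL) | $(4-\Omega_x-\Omega_y)/\omega_{xy}$ |

The notation in the table is as follows.

- $\square$ counts the 4-cycles through the edge. Our results hold whether or not cycles with chords are counted.
- $F(S)=\sum_{z\in S}1/(1+d_z)$ is the weighting used by Chen et al.
- $\sharp^x$ counts the neighbors of $x$, other than $y$, on chordless 4-cycles through the edge. The largest number of these cycles sharing a node other than $x,y$ is $\gamma$. If there is no such cycle, BF equals BF3.
- $\omega$ is effective resistance and $\Omega_x=\sum_{z\sim x}\omega_{xz}$. For LR, each edge $(x,y)$ has resistance $(d_xd_y)^{-1/2}$, as in the proof of Chen et al. For DL, the original definition (Devriendt & Lambiotte, 2022), each edge has resistance one.

**Over-squashing.** Let $(s,t)$ be an edge with $d_s=a$ and $d_t=b$. The restriction of $\widetilde{\mathbf A}$ to $\{s,t\}$ has rank one, so the walks confined to $\{s,t\}$ contribute
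$$\phi_L(a,b)=\rho\,\Big\|\prod_l\mathbf W^{(l)}\Big\|\Big(\frac1{a+1}+\frac1{b+1}\Big)^{L-1}\frac1{\sqrt{(a+1)(b+1)}}$$
to the Jacobian norm. This is the infimum over all graphs (Chen et al., 2026, Lemma 2). We measure squashing by the ratio
$$R_L(s,t):=\frac{\|\partial\mathbf h_t^{(L)}/\partial\mathbf h_s^{(0)}\|}{\phi_L(a,b)}=\frac{(a+1)\,P^L(s,t)}{\big(\frac1{a+1}+\frac1{b+1}\big)^{L-1}}\ \ge1,\tag{1}$$
where $P=(\mathbf D+\mathbf I)^{-1}(\mathbf A+\mathbf I)$ is the random walk with self-loops. For comparison, an edge of the complete graph of degree $d$ has $R_L=((d+1)/2)^{L-1}$.

**Definition 1 (twin edge).** *An edge $(s,t)$ is a twin edge of degree $d\ge2$ if $\mathcal B(s)=\mathcal B(t)$ and $d_s=d$.*

The squashed edge of Chen et al. is a twin edge. Every twin edge has
$$\kappa_0=\mathsf{JL}=1-\tfrac1d,\qquad \mathsf{BF}=\mathsf{BF3}=1+\tfrac1d,\qquad \mathsf{AF4}\ge\mathsf{AF3}=d+1.\tag{2}$$
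Twin edges are exactly the maximizers of $\kappa_0$ among edges with both degrees equal to $d$.

## 3 OVER-SQUASHING NEEDS ALMOST NO NEGATIVE CURVATURE

We first ask how much negative curvature is needed for the Jacobian to approach its infimum.

**Definition 2 (clique graph).** *For $2\le a\le b\le m$, the graph $\mathcal G^{\mathsf q}_{a,b,m}$ consists of a clique on $u_1,\dots,u_m$ and an edge $(s,t)$, with $s$ joined to $u_1,\dots,u_{a-1}$ and $t$ joined to $u_1,\dots,u_{b-1}$.*

**Theorem 3 (exact threshold).** *Fix $2\le a\le b$ and $\alpha\in[0,1]$.*

1. *In $\mathcal G^{\mathsf q}_{a,b,m}$ we have $R_L(s,t)=1+O(1/m)$. Moreover $\kappa_0(s,t)=(a-1)/b$, the largest value possible for these degrees.*
2. *For large $m$, every edge of this graph has $\kappa_\alpha\ge-1/a$, and every edge avoiding $s,t$ has $\kappa_\alpha\ge1-O(1/m)$.*
3. *Let $L\ge3$ and $K>-1/a$. There is $\varepsilon=\varepsilon(a,b,K,L)>0$ such that, in any graph, an edge with $d_s=a$ and $d_t=b$ has $R_L(s,t)\ge1+\varepsilon$ whenever all edges at $s$ have $\kappa_\alpha\ge K$.*

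For $a=b=d$, the edge $(s,t)$ satisfies (2), and $\mathsf{LR}(s,t)\ge2$ (Appendix A.5). The family therefore has the properties asserted in Theorem 4 of Chen et al., while the lower bound on the surrounding curvature rises from about $-2+3/d$ to $-1/d$.

The value $-1/d$ has a simple origin. Squashing forces the other neighbors $u$ of $s$ to be hubs. A walker at a hub almost always moves away from $\{s,t\}$, whereas a walker at $s$ stays behind, at $t$, with probability $1/d$.

## 4 THE SMALLEST JACOBIAN UNDER A CURVATURE BOUND

Above the threshold, curvature does guarantee some information flow. To measure how much, let $I_L^\alpha(d,K)$ be the infimum of $R_L(s,t)$ over twin edges of degree $d$ in graphs with $\kappa_\alpha\ge K$ on every edge.

**Theorem 4 (sharp law).** *Fix $K_0<1/2$. For all $d\ge d_0(L,K_0)$, all $K\le K_0$ and all $\alpha\in[0,1]$,*
$$I_L^\alpha(d,K)=\big(1+O(d^{-1/2})\big)\max\Big\{1,\frac{3+Kd}2\Big\}^{L-1},$$
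*where the implied constant depends only on $L$. For $K\le-1/d$ the infimum is exactly $1$.*

The bound $K$ may depend on $d$. Taking $K=d^{-2}$ gives graphs that are positively curved on every edge and have
$$(\widetilde{\mathbf A}^L)_{st}\sim3^{L-1}d^{-L}.$$
The infimum over all graphs is asymptotic to $2^{L-1}d^{-L}$, while the complete graph gives about $d^{-1}$. At depth three our edge has $R_3\to9/4$. An interior edge of a $d$-regular tree, with curvature close to $-2$, has $R_3=(d+1)/2$. **A maximally curved edge in a positively curved graph can thus transmit far less than a tree edge with the same degrees.**

To attain the bound, a graph must be positively curved and yet almost never return a walker that has left $\mathcal B(s)$. The following graphs do both.

**Definition 5 (subset graph).** *Let $0<\theta\le1/2$, and let $n=d-1$ be large in terms of $L$. Put*
$$p=\lceil\theta\sqrt n\rceil,\qquad q=\lceil n/p\rceil,\qquad H=\min\{L,\lfloor1/\theta\rfloor\},$$
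$$m_1=p,\qquad m_{k+1}=\lceil(1/\theta-k)m_k\rceil\quad(1\le k<H).$$
*For $1\le k\le H$, level $k$ consists of $m_k$ nodes labeled $T$ for each $k$-subset $T$ of $[q]$. Distinct nodes labeled $T,T'$ are adjacent if $|T\setminus T'|\le1$ and $|T'\setminus T|\le1$. Level $0$ consists of two adjacent nodes $s,t$, both joined to the same $n$ nodes of level $1$. We call this graph $\mathcal G^{\mathsf s}_{n,\theta}$.*

A walker usually adds a random element to its label. It replaces each existing element with probability about $\theta$, and it very rarely deletes one. Replacements let two adjacent walkers meet, which produces curvature about $\theta$. Returning towards $s$ requires a deletion.

We now examine the two restrictions in Theorem 4.

**Proposition 6 (other edges and larger curvature).** *Let $0<K<1$.*

1. *If $\kappa_\alpha\ge K$ on all edges, then every edge with degrees $2\le a\le b$ has $R_L(s,t)\ge\kappa_\alpha(s,t)\,(Ka/4)^{L-1}$.*
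2. *For fixed $K>1/2$, $\ \liminf_{d\to\infty}(2/d)^{L-1}I^\alpha_L(d,K)\ge2K-1+(1-K)^{L-1}$.*

By part 1 and $R_L\ge1$, the lower bound of Theorem 4 holds up to a constant factor for every edge of curvature at least a fixed $c>0$, with $d$ its smaller degree. The bound in part 2 exceeds $K^{L-1}$ when $L\ge4$. At those depths the law fails above $1/2$.

## 5 WHICH CURVATURES PROTECT AGAINST OVER-SQUASHING?

Every curvature treated by Chen et al. in their Theorem 4 misses their squashed edge. Once positivity is required on the whole graph, the curvatures behave very differently. Let $I_L^+(\mathsf{Curv},d)$ be the infimum of $R_L(s,t)$ over twin edges of degree $d$ in graphs with $\mathsf{Curv}>0$ on every edge.

**Theorem 7 (three classes of curvature).**

1. *For AF4, WAF3, LR and DL, $I_L^+=1$ for every $d\ge6$.*
2. *For every $\kappa_\alpha$, $I_L^+=(3/2)^{L-1}+O(d^{-1/2})$.*
3. *For AF3, JL and BF3, $I_L^+=\Theta(d^{L-1})$. For BF, $I_L^+$ is $\Omega(d^{\max\{1,L-2\}})$ and $O(d^{L-1})$.*

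WAF3 was designed to escape the counterexamples of Chen et al. by discounting hubs. The same discount allows a rapidly expanding graph to hide its expansion. Our example is a chain of cliques in which large and moderate size increases alternate. The alternation cancels in WAF3, leaving a small positive remainder on every edge between cliques.

In contrast, positivity of a curvature in part 3 prevents the neighbors of $s$ from being hubs. These curvatures miss a twin edge with bounded $R_L$ and large degree, but they are then nonpositive on some nearby edge.

## 6 CONCLUSION

A global Ollivier–Ricci bound $K<1/2$ protects a maximally curved edge by a factor of asymptotically $\max\{1,(3+Kd)/2\}$ per additional layer. The relevant quantity is therefore $Kd$, and the sign of $K$ alone says little. For WAF3, AF4 and the resistance curvatures, positivity on all edges gives no protection.

Two questions remain open. We do not know the leading constant for $K\ge1/2$, and for BF our bounds differ by a factor $d$ when $L\ge3$. Our results are worst-case statements at fixed depth, and we make no claim about how often these graphs occur in data.

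## A PROOFS & DERIVATIONS

For an edge $(s,t)$ write $U=(\mathcal N(s)\cup\mathcal N(t))\setminus\{s,t\}$, and let $k_u$ be the number of neighbors of $u$ in $U$. For a twin edge, $n=|U|=d-1$, and (1) reads
$$R_L(s,t)=2^{1-L}(n+2)^LP^L(s,t).\tag{3}$$
We write $\mu f$ for the mean of $f$ under $\mu$.

### A.1 Two lemmas

**Lemma 8.** *For every edge $(x,y)$ and every $\alpha\in[0,1]$:*

*(a) $\kappa_\alpha(x,y)\ge\kappa_0(x,y)$.*

*(b) If $f$ is 1-Lipschitz and $f(y)=f(x)+1$, then $\kappa_\alpha(x,y)\le1+\mu_xf-\mu_yf$.*

*(c) $\kappa_\alpha(x,y)\le(\triangle(x,y)+2)/\max\{d_x,d_y\}$.*

*(d) For an edge $(s,t)$ and $u\in\mathcal N(s)\setminus\{t\}$, we have $\kappa_\alpha(s,u)\le(k_u+4)/d_u-1/d_s$.*

*Proof.* It suffices to treat $\alpha<1$. Mixing couplings gives $W_1(\mu_x^\alpha,\mu_y^\alpha)\le\alpha+(1-\alpha)W_1(\mu_x,\mu_y)$, which is (a). Testing against $f$ gives $W_1(\mu_x^\alpha,\mu_y^\alpha)\ge\alpha+(1-\alpha)(\mu_yf-\mu_xf)$, which is (b).

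For (c), assume $d_y\ge d_x$ and take $f=\min\{\mathrm{dist}(x,\cdot),2\}$. Then $\mu_xf=1$ and $\mu_yf=2-(\triangle+2)/d_y$. For (d), take $f=\min\{\mathrm{dist}(\{s,t\},\cdot),2\}$. Then $\mu_sf=1-1/d_s$ and $\mu_uf\ge2-(k_u+4)/d_u$. □

**Lemma 9.** *Fix $d_s$ and $d_t$. If all nodes of $U$ have degree at least $m$, then $R_L(s,t)=1+O(1/m)$.*

*Proof.* Walks confined to $\{s,t\}$ contribute exactly $1$ to (1). Every other walk from $s$ to $t$ makes a step from $U$ into $\{s,t\}$. The probability of such a step within time $L$ is at most $2L/m$. □

### A.2 Proof of Theorem 3

**Part 1.** Lemma 9 gives the estimate for $R_L$. Each node of $\mathcal N(s)$ is within distance one of each node of $\mathcal N(t)$. Hence $W_1(\mu_s,\mu_t)$ equals the total variation distance $1-(a-1)/b$. In any graph $W_1$ is at least the total variation distance, so $\kappa_0\le\triangle/b\le(a-1)/b$.

**Part 2.** By Lemma 8(a) it suffices to bound $\kappa_0$. The graph has diameter two. The measures at two clique nodes differ by $O(1/m)$ in total variation, which settles the clique edges.

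Now let $\{x,x'\}=\{s,t\}$, and let $u$ be a clique neighbor of $x$. For large $m$ we have $\mu_u(x')\le\mu_x(x')$, so the demand at $x'$ can be met without moving any mass. Each node of $\mathcal N(x)\setminus\{x'\}$ is within distance one of all nodes other than $x'$. Only the mass starting at $x'$ can therefore travel distance two. Thus $W_1(\mu_x,\mu_u)\le1+1/d_x\le1+1/a$.

**Part 3.** Choose $u\in\mathcal N(s)\setminus\{t\}$. Since $k_u\le a+b-3$, Lemma 8(d) gives $d_u\le(a+b+1)/(K+1/a)$. The length-$L$ walk $s,u,s,t,\dots,t$ is not confined to $\{s,t\}$. Its probability is bounded below in terms of $a,b,K,L$, and (1) gives the claim. □

### A.3 Proof of Theorem 4

Theorem 3 settles $K\le-1/d$. For the remaining range we prove a lower bound and then analyze the subset graph.

**Lemma 10.** *Let $(s,t)$ be a twin edge, and let $\theta=K+1/d\in(0,1/2]$. If all edges at $s$ have $\kappa_\alpha\ge K$, then*
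$$R_L(s,t)\ge\Big(1+\frac{n(n+2)\theta}{2(n+3+\theta)}\Big)^{L-1}.$$

*Proof.* For $u\in U$, Lemma 8(d) and $k_u\le n-1$ give
$$d_u+1\le\frac{k_u+4+\theta}\theta\le D:=\frac{n+3+\theta}{\theta}.$$
Put $g=2/(n+2)+n/D$. We show by induction on $j\ge1$ that
$$P^j(s,t)=P^j(t,t)\ge\frac{g^{j-1}}{n+2},\qquad P^j(u,t)\ge\frac{g^{j-1}}D\quad(u\in U).$$
The case $j=1$ is immediate. Conditioning on the first step gives $P^{j+1}(s,t)\ge g^j/(n+2)$. It also gives
$$P^{j+1}(u,t)\ge\frac{g^{j-1}}{d_u+1}\Big(\frac2{n+2}+\frac{k_u+1}D\Big)\ge\frac{g^{j-1}\theta}{D}\cdot\frac{k_u+1+2D/(n+2)}{k_u+4+\theta}.$$
Since $2D/(n+2)\ge2/\theta\ge4$, the last fraction decreases in $k_u$. At $k_u=n-1$ the right side equals $g^j/D$. This completes the induction, and (3) gives the lemma. □

In the rest of this subsection $\eta=n^{-1/2}$, and implied constants depend only on $L$. In particular they do not depend on $\theta$. Definition 5 gives
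$$H\ge2,\qquad q\ge\sqrt n,\qquad m_k/\theta\ge\sqrt n,\qquad 0\le pq-n\le p-1\le\theta\eta n,\tag{4}$$
and $m_k$ is nondecreasing. Put $\theta_k=\theta$ for $k<H$ and $\theta_H=1/H\ge\theta$.

**Lemma 11.** *There is $C=C(L)$ such that every edge of $\mathcal G^{\mathsf s}_{n,\theta}$ has $\kappa_0\ge(1-C\eta)\theta-1/d$.*

*Proof.* We write $T+z$ and $T-i$ for adding and removing an element. Let $x$ have label $T$ and level $k\ge1$. Its neighbors fall into the following classes:

- $(q-k)m_{k+1}$ nodes labeled $T+z$ with $z\notin T$, where $m_{H+1}=0$;
- for each $i\in T$, $(q-k)m_k$ nodes labeled $T-i+z$ with $z\notin T$;
- $O(m_k)$ nodes that have label $T$ or lie on level $k-1$.

Let $\mathsf U_T$ be the uniform measure on the first class, and $\mathsf S_{T,i}$ the uniform measure on the class belonging to $i$. Since $m_{k+1}+km_k=m_k/\theta_k+O(1)$, (4) gives
$$d_x=(1+O(\eta))\,q\,m_k/\theta_k.\tag{5}$$
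Under $\mu_x$, the class of each $i\in T$ therefore has mass $\theta_k+O(\theta_k\eta)$, and the last class has mass $O(\theta_k\eta)$. The first class has the remaining mass. Define
$$\nu_T=(1-k\theta_k)\,\mathsf U_T+\theta_k\sum_{i\in T}\mathsf S_{T,i},$$
where the first term is absent for $k=H$. Both $\mu_x$ and $\nu_T$ are supported on $\mathcal N(x)$, whose nodes are at mutual distance at most two. Hence
$$W_1(\mu_x,\nu_T)=O(\theta_k\eta).\tag{6}$$
We also let $\nu_\emptyset=\mathsf U_\emptyset$ be the uniform measure on level $1$.

*Edges between levels.* Let $|T|=k$ with $0\le k<H$, and let $T'=T+j$. Choose $z$ uniformly outside $T$. Put $z'=z$ if $z\ne j$, and otherwise choose $z'$ uniformly outside $T'$. Then $z'$ is uniform outside $T'$. Couple $\nu_T$ and $\nu_{T'}$ as follows.

| Mass | Label under $\nu_T$ | Label under $\nu_{T'}$ |
|---|---|---|
| $1-(k+1)\theta_{k+1}$ | $T+z$ | $T'+z'$ |
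| $\theta_k$, for each $i\in T$ | $T-i+z$ | $T'-i+z'$ |
| $\theta_{k+1}-\theta_k$, for each $i\in T$ | $T+z$ | $T'-i+z'$ |
| $\theta_{k+1}$ | $T+z$ | $T+z'$ |

Given the labels, choose the nodes uniformly, and choose the same node if the labels agree. The masses are nonnegative and give the correct marginals. In each row the two nodes are at distance at most one, whether or not $z=j$. In the last row they coincide unless $z=j$. Thus
$$W_1(\nu_T,\nu_{T'})\le1-\theta_{k+1}\Big(1-\frac1{q-k}\Big).\tag{7}$$
For $k\ge1$, (6) and (7) give $\kappa_0\ge(1-O(\eta))\theta_{k+1}$.

*Edges within a level.* If the labels agree, or if the edge is $(s,t)$, then it is a twin edge and $\kappa_0\ge1/2\ge\theta$.

Otherwise the labels are $T$ and $T'=T-i+j$. The transposition of $i$ and $j$ acts on the nodes of levels $1,\dots,H$ and moves each by distance at most one. It carries $\mathsf U_T$ to $\mathsf U_{T'}$, and $\mathsf S_{T,c}$ to $\mathsf S_{T',c}$ for $c\in T\cap T'$. The measures $\mathsf S_{T,i}$ and $\mathsf S_{T',j}$ agree except for a mass $1/(q-k)$, which moves from label $T'$ to label $T$. So $W_1(\nu_T,\nu_{T'})\le1-\theta_k(1-1/(q-k))$. By (6), $\kappa_0\ge(1-O(\eta))\theta_k$.

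*Edges from $s$ or $t$ to $U$.* Spreading the mass of $\mu_s$ at $t$ uniformly over $U$ costs $1/d$. Level $1$ is a clique, so moving the uniform measure on $U$ to $\nu_\emptyset$ costs $1-n/(pq)\le\theta\eta$, by (4). Combining this with (6), and with (7) for $k=0$, we get
$$W_1(\mu_s,\mu_u)\le1+1/d-(1-O(\eta))\theta\qquad(u\in U).$$
The same holds for $t$. □

**Lemma 12.** *In $\mathcal G^{\mathsf s}_{n,\theta}$ we have $R_L(s,t)\le(1+O(\eta))(1+n\theta/2)^{L-1}$.*

*Proof.* Let $M(k,k')$ be the largest probability of stepping to level $k'$ from a node on level $k$. Then $2P^L(s,t)=P^L(s,\{s,t\})$ is at most the sum, over all level sequences from $0$ to $0$ with $L$ steps, of the corresponding products of entries of $M$. Such sequences stay below level $L$.

By (4) and (5), nodes on level $1$ have degree $(1+O(\eta))n/\theta$. So on levels $0$ and $1$ we have, entrywise,
$$M\le(1+O(\eta))\begin{pmatrix}2/n&1\\2\theta/n&\theta\end{pmatrix}.$$
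This matrix has rank one and trace $\xi:=2/n+\theta$. The sequences confined to levels $0$ and $1$ therefore contribute at most $(1+O(\eta))(2/n)\xi^{L-1}$.

Now let $2\le k\le\min\{H,L-1\}$. Then $\theta_k\le2\theta$, because $H<L$ implies $H=\lfloor1/\theta\rfloor$. Since $k\le1/\theta$, we also have
$$\frac{m_{k-1}}{m_k}\le\frac1{1/\theta-k+1}\le k\theta.$$
By (5), $M(k,k)=O(\theta)$ and $M(k,k-1)=O(\theta^2/q)=O(\theta^2\eta)$.

Thus every upward step has weight at most $1$, every step within a level has weight $O(\xi)$, and every downward step has weight $O(\xi^2)$. Upward and downward steps are equal in number. A sequence that visits level $2$ contains the steps $2\to1$ and $1\to0$, so its weight is
$$O\big(\theta^2\eta\cdot(\theta/n)\cdot\xi^{L-4}\big)=O(\eta\,\xi^{L-1}/n).$$
There are at most $3^L$ sequences. Hence $P^L(s,t)\le(1+O(\eta))\xi^{L-1}/n$, and (3) gives the lemma. □

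To finish the proof of Theorem 4, let $-1/d<K\le K_0$. For large $d$, Lemma 10 gives
$$I_L^\alpha(d,K)\ge(1-O(1/d))\Big(\frac{3+Kd}2\Big)^{L-1}.$$
For the upper bound take $\theta=(K+1/d)/(1-C\eta)$, which lies in $(0,1/2]$ when $d\ge d_0(L,K_0)$. By Lemmas 11 and 8(a), $\mathcal G^{\mathsf s}_{n,\theta}$ has $\kappa_\alpha\ge K$ on every edge. Since $n\theta=(1+O(\eta))(1+Kd)$, Lemma 12 gives the matching bound. □

### A.4 Proof of Proposition 6

**Part 1.** Let $d_s=a$ and $d_t=b$. We count the walks that stay in $\mathcal B(t)$, using Lemma 8(c) three times.

- The first step lands in $\mathcal B(t)$ with probability $(\triangle(s,t)+2)/(a+1)\ge\kappa_\alpha(s,t)\,b/(a+1)$.
- From any $x\in\mathcal B(t)$, the walk stays in $\mathcal B(t)$ with probability at least $Kd_x/(d_x+1)\ge K/2$.
- Every $x\in\mathcal B(t)$ has $d_x\le(b+1)/K$, so $P(x,t)\ge K/(2b)$.

Thus $P^L(s,t)\ge\kappa_\alpha(s,t)(K/2)^{L-1}/(a+1)$. Now apply (1).

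**Part 2.** Constants here depend on $K$ and $L$. Let $f=\mathrm{dist}(\{s,t\},\cdot)$. Summing Lemma 8(b) along a shortest path gives $\mu_xf-f(x)\le1-Kf(x)$.

By Lemma 8(c), adjacent nodes satisfy $d_y\ge Kd_x-1$. All nodes within distance $L$ of $s$ therefore have degree $\Omega(d)$. At these nodes $Pf\le1+(1-K)f+O(1/d)$. For the walk $X_j$ started at $s$, this yields
$$\mathbb Ef(X_{L-1})\le\frac{1-(1-K)^{L-1}}K+O(1/d).$$
Since $\Pr(X_{L-1}\in\{s,t\})=O(1/d)$, we obtain $\Pr(X_{L-1}\in U)\ge2-\mathbb Ef(X_{L-1})-O(1/d)$. Each $u\in U$ has $P(u,t)\ge K/(d+2)$. Hence
$$d\,P^L(s,t)\ge2K-1+(1-K)^{L-1}-O(1/d),$$
and (3) finishes the proof. □

### A.5 Proof of Theorem 7

Part 2 follows from Theorem 4, because $I_L^\alpha(d,0)\le I_L^+(\kappa_\alpha,d)\le I_L^\alpha(d,d^{-2})$.

For part 1, fix $n=d-1\ge5$. By Lemma 9, it suffices to construct everywhere positive graphs with a twin edge of degree $d$ in which all degrees in $U$ tend to infinity.

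**AF4.** Take the complete bipartite graph with sides of sizes $n$ and $m+2$, and add an edge $(s,t)$ inside the second side. This edge is positive by (2). Every other edge lies on at least $(n-1)m$ chordless 4-cycles, and its degrees sum to at most $m+n+3$. Its AF4 is positive for large $m$.

**LR.** Take $\mathcal G^{\mathsf q}_{d,d,m}$. This argument works for every $d\ge2$. By Rayleigh monotonicity, an edge in a clique of size $N$ whose resistances are at most $r$ has effective resistance at most $2r/N$. Apply this to the clique $\mathcal B(s)$ with $r=1/d$, and to the large clique with $r=1/(m-1)$. We obtain
$$\Omega_s=\Omega_t\le\frac2{d+1},\qquad\Omega_{u_i}\le\frac4{d(d+1)}+\frac2m.$$
For $m>6$ all these sums are less than $1$, so every edge is positive. Since $\omega_{st}\le2/(d(d+1))$, we also get $\mathsf{LR}(s,t)\ge d(d-1)\ge2$.

**WAF3.** Take cliques of sizes $n_0,\dots,n_M$ and join consecutive cliques completely. Put $n_{-1}=n_{M+1}=0$. The $F$-weight of clique $k$ is
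$$\hat w_k=\frac{n_k}{n_{k-1}+n_k+n_{k+1}},$$
and we set $\hat w_{-1}=\hat w_{M+1}=0$. Edges inside a clique are positive. An edge between cliques $k$ and $k+1$ has
$$\mathsf{WAF3}=\hat w_k+\hat w_{k+1}-\hat w_{k-1}-\hat w_{k+2}.\tag{8}$$
We first prescribe the weights, then find real sizes that produce them, and finally round.

*Step 1: weights.* Let $M=2J$ and $Q=J+1$, with $J\to\infty$. For $-1\le k\le M+1$ and $0\le\lambda\le1$, put
$$h_k=\sqrt{1-(k-J)^2/Q^2},\qquad w_k=\lambda h_k+\Big(\frac2{n+2}-\lambda h_0\Big)\mathbf 1_{k\text{ even}}.$$
The bracket is positive for large $J$, and $w_{-1}=w_{M+1}=0$. The parity term cancels in
$$S_k:=w_k+w_{k+1}-w_{k-1}-w_{k+2}=\lambda(h_k+h_{k+1}-h_{k-1}-h_{k+2}).$$
As a function of real $k$, $h$ has second derivative at most $-Q^{-2}$. Hence $S_k\ge2\lambda/Q^2$ for $0\le k<M$.

*Step 2: real sizes.* Consider the nonnegative matrix $(w_k\mathbf 1_{|k-j|\le1})_{0\le k,j\le M}$. At $\lambda=0$ its spectral radius is $2/(n+2)<1$. At $\lambda=1$ it is at least $w_J\ge1$. Choose $\lambda\in(0,1]$ for which it equals $1$. The Perron–Frobenius theorem gives a positive vector $x$, unique up to scale, with
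$$x_k=w_k(x_{k-1}+x_k+x_{k+1}),\qquad x_{-1}=x_{M+1}=0.$$
In particular $0<w_k<1$ for $0\le k\le M$, and uniqueness gives $x_k=x_{M-k}$. Normalize $x_0=2$. Then $w_0=2/(n+2)$ gives $x_1=n$.

Let $\varepsilon=\lambda\sqrt{2/Q}$, which tends to $0$. For fixed $k$ we have $\lambda h_k\sim\varepsilon\sqrt{k+1}$. The ratios $r_k=x_{k+1}/x_k$ satisfy
$$r_0=1/w_0-1,\qquad r_k=1/w_k-1-1/r_{k-1}.$$
By induction, $r_k\to n/2$ for fixed even $k$, and $r_k\sim1/(\varepsilon\sqrt{k+1})$ for fixed odd $k$. Therefore
$$x_k=\Theta(\varepsilon^{-\lfloor k/2\rfloor})\ \text{ for fixed }k,\qquad x_1+x_2+x_3\sim\frac{n(n+2)}{2\sqrt2\,\varepsilon}.\tag{9}$$
For $0\le k\le J-1$ we have $w_{k+2}\ge w_k$, so the recursion gives $r_{k+2}\le r_k$ by induction. Thus $x_{k+2}/x_k=r_kr_{k+1}$ is nonincreasing on this range. It equals $1$ at $k=J-1$, so it is at least $1$ throughout. By symmetry, for each fixed $j$,
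$$x_k\ge\min\{x_j,x_{j+1}\}\qquad(j\le k\le M-j).\tag{10}$$

*Step 3: rounding.* Round symmetrically to integers $n_k=x_k+e_k$ with $|e_k|\le1/2$ and $e_0=e_1=0$. Then
$$\hat w_k-w_k=\frac{(1-w_k)e_k-w_k(e_{k-1}+e_{k+1})}{n_{k-1}+n_k+n_{k+1}}.$$
This error vanishes for $k=0$. By (9) and (10), it is $O(\varepsilon^2)$ for $k=1$ and for $3\le k\le M-3$, and it is $O(\varepsilon^5)$ for $10\le k\le M-10$. For $k=2$ the numerator is at most $1/2$ in absolute value. Since $n\ge5$, for large $J$ we get
$$|\hat w_2-w_2|\le\frac{\sqrt2+o(1)}{n(n+2)}\,\varepsilon<0.041\,\varepsilon.$$

For $11\le k\le M-12$, the margin $S_k\ge2\lambda/Q^2\ge\varepsilon^4/2$ dominates the errors in (8). For $0\le k\le10$, we have $S_k=(c_k+o(1))\varepsilon$ with
$$c_k=\sqrt{k+1}+\sqrt{k+2}-\sqrt k-\sqrt{k+3}>0.$$
The weight $\hat w_2$ occurs in (8) only for $k\le3$, where $c_k\ge c_3>0.054$. So (8) is positive for these $k$ too. Symmetry covers $k\ge M-11$.

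Clique $0$ is a twin edge of degree $n+1$, and $n_2\to\infty$, as required.

**DL.** It suffices to make $\pi_x:=1-\Omega_x/2$ positive at every node. Foster's theorem states that the effective resistances of all edges sum to the number of nodes minus one (Foster, 1949). Equivalently, $\sum_x\pi_x=1$.

Choose integers $\ell>g\ge3$, with $g$ odd and $n-2<\ell/g<n-2+2/(n+2)$. Then $\beta=\ell/(gn)$ satisfies
$$\frac{2(n+1)}{n+2}<n(1-\beta)<2.\tag{11}$$
Let $V=\mathbb Z_\ell\times[n]\times[m]$. Join distinct nodes of $V$ whose first coordinates have cyclic distance at most $(g-1)/2$. Add nodes $u_1,\dots,u_n$, and join $u_i$ to the $\ell m$ nodes with second coordinate $i$. Finally add an edge $(s,t)$ with both ends joined to every $u_i$. Automorphisms act transitively on $V$, and each node of $V$ has degree $gnm$.

The graph on $V$ is a clique blow-up of a fixed connected graph. Its nonzero Laplacian eigenvalues are $gnm$ and $nm$ times those of the fixed graph, so all are $\Omega(m)$. Hence a unit flow inside $V$ between two uniform measures on $\Theta(m)$ nodes can be chosen with energy $O(m^{-2})$.

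For $v\in V$, send a unit flow evenly from $u_i$ to its neighbors in $V$, then to the neighbors of $v$ in $V$, and then evenly into $v$. Thomson's principle and the triangle inequality in $\ell^2$ give
$$\omega_{u_iv}\le(1+o(1))\Big(\frac1{\ell m}+\frac1{gnm}\Big).$$
For $v\sim u_i$, identifying all other nodes gives the matching lower bound. The edges from $u_i$ to $V$ thus contribute $1+\beta+o(1)$ to $\Omega_{u_i}$.

The same flows connect the $u_i$ to one another through $V$ with energy $O(1/m)$. By Thomson's principle and Rayleigh monotonicity, $\omega_{st}$ and $\omega_{su_i}$ therefore converge to their values with $U$ identified to a point. These values are $2/(n+2)$ and $(n+1)/(n(n+2))$. Consequently
$$\pi_s=\pi_t\to\frac{n+1}{2(n+2)},\qquad\pi_{u_i}\to\frac{1-\beta}2-\frac{n+1}{n(n+2)},\qquad\sum_{v\in V}\pi_v\to1-\frac{n(1-\beta)}2.$$
All three limits are positive by (11), and $\pi$ is constant on $V$. This completes part 1.

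**AF3, JL and BF3.** For all four curvatures in part 3, the complete graph gives the upper bound, by (2). For the lower bounds let $d$ be large.

Consider a positive edge with degrees $2\le a\le b$.

- For AF3 we get $3\triangle\ge b-4$.
- For JL we get $(2\triangle+1)/b\ge1-1/a\ge1/2$.
- For BF3, using $\triangle\le a-1$ gives $1-1/a\le2a/b$, so $b\le4a$. Also $3\triangle\ge2a-4$.

In each case $\triangle\ge b/6-2$. Applied to $(s,u)$, this shows that every $u\in U$ has $d_u=O(d)$ and $k_u=\Omega(d)$. There are therefore $\Omega(d^{L-1})$ walks of length $L$ from $s$ to $t$ through $U$, each of probability $\Omega(d^{-L})$. By (3), $R_L=\Omega(d^{L-1})$.

**BF.** Consider a positive edge $(x,y)$ with degrees $2\le a\le b$, and put $\sigma=\min\{\sharp^x,\sharp^y\}\le a-1-\triangle$. The number of chordless 4-cycles through the edge lies between $\max\{\sharp^x,\sharp^y\}$ and $\gamma\sigma$. Therefore
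$$2-\frac2a\le\frac{2+2\triangle+(1+1/\gamma)\sigma}b+\frac\triangle a,$$
where the term containing $\sigma$ is zero if there is no such cycle. It follows that
$$b\le4a,\qquad3\triangle+2\sigma\ge2a-4,\qquad\gamma\ge2\ \Rightarrow\ \triangle\ge(a-8)/3.\tag{12}$$
So all nodes within distance two of $s$ have degree at most $16d$, and those that are not leaves have degree at least $d/16$. By (3), $R_L$ is at least a constant times the number of length-$L$ walks from $s$ to $t$ among these nodes. For $L=2$ and $L=3$, the walks $s,u,t$ and $s,u,u,t$ give $\Omega(d)$.

Let $L\ge4$. We use the inequality of Blakley & Roy (1965): a graph with $N$ nodes and average degree $\delta$ has at least $N\delta^j$ walks of length $j$. By (12), each $u\in U$ satisfies $\triangle(s,u)\ge d/11$ or $\sharp^u(s,u)\ge d/11$.

Suppose that at least half of $U$ satisfies the first alternative. Then the graph induced on $U$ has average degree $\Omega(d)$, and it contains $\Omega(d^{L-1})$ walks of length $L-2$. Each extends to a walk from $s$ to $t$.

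Otherwise, at least half of $U$ satisfies the second alternative. Take such a $u$ and a chordless cycle $s,u,v,u'$. Since $s$ and $t$ are twins, $t,u,v,u'$ is also a chordless cycle. The edge $(u,v)$ thus has $\gamma\ge2$, and (12) gives $\triangle(u,v)=\Omega(d)$. This holds for $\Omega(d)$ nodes $v$. So the graph induced on $\mathcal N(u)$ has average degree $\Omega(d)$, and it contains $\Omega(d^{L-3})$ walks of length $L-4$. Each extends to a walk $s,u,\dots,u,t$ of length $L$. Summing over $u$ gives $\Omega(d^{L-2})$. □

## B RELATED WORK

Topping et al. (2021) and Nguyen et al. (2023) derive upper bounds on sensitivity from very negative curvature. Tori et al. (2024) and Micaletto & Nigrelli (2026) find that benchmark graphs rarely meet the hypotheses of these bounds. Mishayev et al. (2025) give a transfer task that requires large feature dimension on star graphs, where balanced Forman curvature vanishes by convention. Their obstruction concerns storage capacity, whereas ours concerns the Jacobian.

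The closest work is Chen et al. (2026). We take from it the benchmark $\phi_L$ and the idea of diluting a twin edge through hubs, which underlies Lemma 9. Their theorem constrains the curvature of one edge. We constrain every edge and prove matching lower bounds.

Several of our tools are known. Lemma 8(a) reflects the concavity in $\alpha$ observed by Lin et al. (2011), and Lemma 8(c) is a standard variant of the triangle bound of Jost & Liu (2014). Testing curvature against a distance function, as in Lemma 8(d) and Proposition 6, is the Laplacian comparison method (Münch & Wojciechowski, 2019).

Chains of completely joined cliques are called antitrees. Cushing et al. (2018) computed their Ollivier curvature, and their formulas contain the limiting value $-1/d$ for $\mathcal G^{\mathsf q}_{d,d,m}$. The levels of the subset graph are blow-ups of Johnson graphs, and the coupling in Lemma 11 adapts the usual coupling for exchange walks (see, e.g., Detherage, 2025). The approximation $\omega_{xy}\approx1/d_x+1/d_y$ in well-connected graphs, which we verify directly for DL, is due to von Luxburg et al. (2014).
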